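# A short proof of the control limit theorem for Bayesian process control with multiple assignable causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partially observed process that moves, after an exponential time, from an in-control state to one of $N$ absorbing out-of-control states. In each of these the cost rate exceeds the reward rate. Wang and Lee (2012) showed that, with a fixed sampling interval, the total expected reward over an infinite horizon is maximized by a conditional control limit policy whose limit is convex and non-increasing. We derive this structure from a single identity. Each bounded stopping rule that is profitable from the in-control state gives one linear inequality, with positive coefficients, in the out-of-control probabilities. Stopping is optimal exactly when all these inequalities hold. Solving them for one probability gives a formula for the control limit, from which its properties can be read off. The proof uses neither value iteration nor convexity of the value function. We also verify directly that the resulting policy is optimal among all stopping rules.

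## 1. Introduction

A Bayesian control chart decides when to halt a process from the posterior distribution of its hidden state. With one assignable cause the posterior is a single number, which the chart compares with a threshold. With several causes, each with its own costs, the posterior is a point of a simplex, and the shape of the stopping region has to be determined.

Control limit policies for one cause were established by Calabrese (1995) and Makis (2008), among others. Wang and Lee (2012, Theorem 2) treated $N$ absorbing causes over an infinite horizon. They proved that when all but one of the out-of-control probabilities are fixed, one should stop once the remaining probability reaches a limit, and that this limit is a convex, non-increasing function of the others. Wang and Lee (2015) later obtained control limits in spherical coordinates for a finite-horizon model with more general transitions.

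The proof of Wang and Lee (2012) has four stages. An induction through the Bayes update shows that the finite-horizon value functions are convex. A second recursion bounds them, so that they converge. Stopping is then shown to be optimal at the out-of-control vertices and on the face they span. Finally, a crossing argument on line segments produces the limit, whose shape is deduced from convexity.

Related work also proceeds through the shape of the value function. Lovejoy (1987) deduces from it that the stopping region is convex. Krishnamurthy (2017, Section III) gives a concise account of this step, and obtains a threshold for two states by examining a vertex. Dayanik et al. (2008) find convex stopping sets for a change of unknown type, and Bayraktar and Poor (2005) find a convex, decreasing boundary in a problem with several disorder times. Krishnamurthy (2011) uses stochastic orders and total positivity assumptions to obtain two connected regions.

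The aim of this paper is to replace the four stages by one computation. We start from the classical fact that the expected reward of a fixed rule is linear in the prior (Wald and Wolfowitz 1948, 1950; Arrow et al. 1949). The same fact underlies the $\alpha$-vectors of Smallwood and Sondik (1973). It is customarily used to prove convexity, after which the control limit must still be constructed and its monotonicity argued. We instead keep track of the signs of the coefficients and solve for the limit. Its existence, convexity and monotonicity then follow together from one formula. This shortcut and the formula are our contribution; the structural theorem is Wang and Lee's.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs, which rely on none of the works above.

## 2. The Model

The model is that of Wang and Lee (2012), with an arbitrary initial distribution.

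### 2.1. Process dynamics

The hidden state $\{X_t,\ t\ge0\}$ is a right-continuous Markov chain on $\{0,1,\dots,N\}$. From the in-control state $0$ it jumps to $j\ge1$ at rate $\lambda_j$, where $\lambda=\sum_{j=1}^N\lambda_j>0$. The states $1,\dots,N$ are absorbing.

Samples $Y_1,Y_2,\dots$ are taken at times $h,2h,\dots$, where $h>0$. Given the path of $X$ they are independent, and $Y_n$ has density $f_{X_{nh}}$. The densities are arbitrary. Let $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$, with $\mathcal F_0$ trivial.

Let $S^N$ be the simplex of probability vectors $\Pi=(\pi_0,\dots,\pi_N)$. We write $E_j$ for expectation when $X_0=j$. When $X_0$ has law $\Pi$, the expectation is
$$E_\Pi=\sum_{j=0}^N\pi_jE_j .$$
The belief $\Pi_n$ is the conditional law of $X_{nh}$ given $\mathcal F_n$. By the Markov property, given $\mathcal F_n$, the states from time $nh$ onward and the later samples follow the same model with prior $\Pi_n$. We call this the *restart property*.

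### 2.2. The Value Function

While it runs, the process earns reward at rate $r>0$ and incurs cost at rate $c_j$ in state $j$. We assume $c_0=0$ and $c_j>r$ for $j\ge1$. Each sample costs $d\ge0$, and stopping in state $j$ costs $T_j\ge0$. Put $\mathbf T=(T_0,\dots,T_N)'$. Stopping after $n$ samples yields
$$R(n)=(rh-d)n-\int_0^{nh}c_{X_t}\,dt-T_{X_{nh}} .$$
Since $R(n)\to-\infty$ almost surely, we set $R(\infty)=-\infty$.

A *rule* is an $(\mathcal F_n)$-stopping time $\tau$ with values in $\{0,1,\dots,\infty\}$. It is a function of the samples alone, so the same rule can be run under every prior. Let $V_m(\Pi)$ be the supremum of $E_\Pi R(\tau)$ over rules $\tau\le m$. Following Wang and Lee, the infinite-horizon value is
$$V(\Pi)=\lim_{m\to\infty}V_m(\Pi)=\sup_{\tau\text{ bounded}}E_\Pi R(\tau). \tag{1}$$
Proposition 1 will show that unbounded rules do no better.

Stopping at once earns $-\Pi\mathbf T$. It is therefore optimal to stop on
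$$\Gamma=\{\Pi\in S^N:\ V(\Pi)=-\Pi\mathbf T\},$$
and strictly better to continue on $S^N\setminus\Gamma$.

Wang and Lee introduce the $m$-stage values $V_m$ through the usual backward recursion that computes them. Thus $\Gamma$ is also the set on which the stopping term attains the maximum in their optimality equation. We shall not need that recursion.

## 3. Structure of the Optimal Policy

The assumptions of Section 2 are in force throughout. We first describe $\Gamma$ by linear inequalities and then solve them for the control limit.

For a bounded rule $\tau$, let
$$g(\tau)=E_0R(\tau)+T_0$$
be its gain over immediate stopping when the process starts in control. Let $\mathcal A$ be the set of bounded rules with $g(\tau)>0$. The net loss per period in state $j\ge1$ is $k_j=(c_j-r)h+d>0$. For $\tau\in\mathcal A$, define the weights
$$w_j(\tau)=1+\frac{k_j\,E_j[\tau]}{g(\tau)}\ \ge 1,\qquad j=1,\dots,N.$$
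Neither $\mathcal A$ nor the weights depend on $\Pi$.

**Lemma 1.** *A belief $\Pi$ lies in $\Gamma$ if and only if*
$$\sum_{j=1}^Nw_j(\tau)\,\pi_j\ge1\qquad\text{for every }\tau\in\mathcal A. \tag{2}$$

In other words, one stops when the weighted probability of being out of control is large enough to cancel the gain of every profitable rule.

Fix $i\in\{1,\dots,N\}$, and let $\Pi_{(-i)}$ be $(\pi_1,\dots,\pi_N)$ with $\pi_i$ deleted. Sums over $j\ne i$ run over $\{1,\dots,N\}\setminus\{i\}$. Given $\Pi_{(-i)}$, the probability $\pi_i$ ranges over $[0,\,1-\sum_{j\ne i}\pi_j]$, and $\pi_0$ takes up the remainder. Write $x^+=\max\{x,0\}$.

**Theorem 1 (Conditional control limit policy).** *Define*
$$B_i(\Pi_{(-i)})=\sup_{\tau\in\mathcal A}\ \frac{\bigl(1-\sum_{j\ne i}w_j(\tau)\,\pi_j\bigr)^+}{w_i(\tau)}, \tag{3}$$
*with $B_i=0$ if $\mathcal A$ is empty.*

1. *Stopping is optimal when $\pi_i\ge B_i(\Pi_{(-i)})$, and continuing is strictly better when $\pi_i<B_i(\Pi_{(-i)})$.*
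2. *The function $B_i$ is jointly convex, is non-increasing in each argument, and satisfies $0\le B_i\le1-\sum_{j\ne i}\pi_j$.*
3. *The stopping region $\Gamma$ is closed and convex. The continuation region is either empty or star-shaped about $(1,0,\dots,0)$. In particular, each region is connected.*

Parts 1 and 2 contain Theorem 2 of Wang and Lee (2012), and Part 3 gives their division of the belief space into at most two connected regions. The upper bound in Part 2 shows that one stops whenever $\pi_0=0$. This is a preliminary lemma in their proof and a consequence in ours.

**Remark 1.** Formula (3) is a supremum of ratios over stopping rules, and in this respect resembles the index of Gittins (1979). Any single rule in $\mathcal A$ gives a lower bound on the whole control limit.

**Remark 2.** The proofs of Lemma 1 and Theorem 1 treat one rule at a time. They apply unchanged when $m$ stages remain, with $V_m$ in place of $V$ and with $\mathcal A$ restricted to rules $\tau\le m$.

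Theorem 1 identifies the optimal action at each belief. Because the horizon is infinite and there is no discounting, one should also check that taking these actions in succession attains the value. Wang and Lee leave this step implicit. We include it, using the standard telescoping argument of optimal stopping theory (see Chow et al. 1971). It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $\tau^*=\inf\{n\ge0:\Pi_n\in\Gamma\}$ be the first epoch at which the control limit is reached. For every prior $\Pi$ and every rule $\tau$, bounded or not,*
$$E_\Pi R(\tau)\le V(\Pi)=E_\Pi R(\tau^*).$$
*In particular, $\tau^*$ is finite almost surely.*

## 4. Conclusions

In the model of Wang and Lee, the conditional control limit comes from two facts. The expected reward of a fixed rule is linear in the prior, and no rule gains by running a process that is already out of control. Together they describe the stopping region by linear inequalities with positive coefficients. The control limit is the upper envelope of the corresponding hyperplanes, truncated at zero. The Bayes update is needed to operate the chart but plays no part in the proof of its shape.

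## Appendix. Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Let $\tau$ be a bounded rule. If $X_0=j\ge1$, the state never changes, so $R(\tau)=-k_j\tau-T_j$. Averaging over the initial state gives
$$E_\Pi R(\tau)+\Pi\mathbf T=\pi_0\,g(\tau)-\sum_{j=1}^N\pi_j\,k_j\,E_j[\tau]. \tag{4}$$
By (1), $\Pi\in\Gamma$ exactly when (4) is non-positive for every bounded $\tau$. This is automatic if $g(\tau)\le0$. If $g(\tau)>0$, substituting $\pi_0=1-\sum_{j\ge1}\pi_j$ turns the right side into
$$g(\tau)\Bigl(1-\sum_{j=1}^Nw_j(\tau)\pi_j\Bigr),$$
which is non-positive exactly when the inequality in (2) holds. ∎

### B. Proof of Theorem 1

Since $\pi_i\ge0$ and $w_i(\tau)>0$, the inequality in (2) says that $\pi_i$ is at least the fraction in (3). This proves Part 1.

Since the weights are at least $1$, each fraction is convex, is non-increasing in each $\pi_j$, and lies between $0$ and $1-\sum_{j\ne i}\pi_j$. These properties pass to the supremum, which proves Part 2.

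Each inequality in (2) holds on a closed convex subset of $S^N$ and fails on a convex subset containing $(1,0,\dots,0)$. The stopping region is the intersection of the former sets, and the continuation region is the union of the latter. This proves Part 3. ∎

### C. Proof of Proposition 1

*No rule earns more than $V$.* Let $\theta=\inf\{t\ge0:X_t\ne0\}$, so that $E_\Pi\theta\le1/\lambda$. Then
$$R(n)=\bigl[r\,(nh\wedge\theta)-T_{X_{nh}}\bigr]-\bigl[dn+(c_{X_\theta}-r)(nh-\theta)^+\bigr].$$
The first bracket is eventually constant and is bounded in absolute value by the integrable variable $r\theta+\max_jT_j$. The second is non-negative and non-decreasing in $n$. Dominated and monotone convergence give, for every rule $\tau$,
$$E_\Pi R(\tau\wedge m)\longrightarrow E_\Pi R(\tau)\qquad(m\to\infty). \tag{5}$$
Hence $E_\Pi R(\tau)\le V(\Pi)$.

*The rule $\tau^*$ earns $V$.* Put $W(\Pi)=V(\Pi)+\Pi\mathbf T$ and $C=r/\lambda+T_0$. Since $R(n)\le r\theta$, every bounded rule has $g(\tau)\le C$. So (4) gives
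$$0\le W(\Pi)\le C\pi_0. \tag{6}$$
Thus $V$ is bounded. As a supremum of continuous functions, it is also measurable.

Let $\rho(\Pi)=rh-d-E_\Pi\int_0^hc_{X_t}\,dt$ be the expected net reward of one period. If $\Pi\notin\Gamma$, the rule $\tau=0$ may be dropped from the supremum in (1). Every other bounded rule has $\tau\ge1$, and once $Y_1$ is fixed, $\tau-1$ is a bounded rule in the later samples. The restart property therefore gives
$$V(\Pi)\le\rho(\Pi)+E_\Pi V(\Pi_1)\qquad(\Pi\notin\Gamma).$$

Now take any prior $\Pi$ and put $\sigma=\tau^*\wedge m$. Apply the last inequality at $\Pi_n$ on the event $\{\tau^*>n\}\in\mathcal F_n$, take expectations, and sum over $n<m$. The sum telescopes to
$$V(\Pi)\le E_\Pi\Bigl[\sum_{n<\sigma}\rho(\Pi_n)+V(\Pi_\sigma)\Bigr]=E_\Pi R(\sigma)+E_\Pi W(\Pi_\sigma).$$
The equality holds because, given $\mathcal F_n$, the next period has expected net reward $\rho(\Pi_n)$ and stopping has expected cost $\Pi_n\mathbf T$.

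The variable $W(\Pi_\sigma)$ equals $0$ if $\tau^*\le m$ and equals $W(\Pi_m)$ otherwise. By (6),
$$E_\Pi W(\Pi_\sigma)\le C\,P_\Pi(X_{mh}=0)\le Ce^{-\lambda hm}.$$
Letting $m\to\infty$ and using (5), we obtain $V(\Pi)\le E_\Pi R(\tau^*)$. Finally, $V(\Pi)$ is finite and $R(\infty)=-\infty$, so $\tau^*<\infty$ almost surely. ∎
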